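\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Detecting the Haar rotation in a spiked covariance model:
transitions above, at and below the BBP threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

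\begin{document}
\maketitle

\begin{abstract}
We consider $n$ Gaussian vectors with covariance $A_p+O_pB_pO_p^*+I_p$, where $A_p$ and $B_p$ have ranks $r$ and $s$ and $O_p$ is a Haar orthogonal or unitary matrix. For fixed ranks, Sakuma and Valeau showed that the sample outliers stop following the classical spiked model at $n\asymp p^2$. We ask how many observations are needed before any statistic of the spectrum can tell the two models apart. We compute the asymptotic total variation distance between the two spectra for $r+s=o(p)$ and $p/n\to c\in[0,\infty]$, under separation and non-degeneracy conditions on the spikes that are not strictly subcritical. When $r+s\to\infty$ it is $2\Phi(D_p/2)-1$, where $D_p^2$ is the sum of an explicit outlier term and an explicit bulk term, and a linear spectral statistic attains it. If $A_p$ and $B_p$ are multiples of projections with strengths $\alpha>\beta$, there are four regimes. For $rs(r+s)\ll p$, the rotation becomes detectable at $n\asymp p^2/(rs(r+s))$. For $rs\gg p$, it becomes detectable at $n\asymp p^2/(rs)$, long before the spikes become supercritical. In between, the distance jumps from $0$ to $1$ at one of the two BBP thresholds $n=p/\alpha^2$ and $n=p/\beta^2$, and the ranks determine which one.
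\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification.} Primary 60B20; Secondary 62H15, 62B15.
\par\smallskip
\noindent\textbf{Keywords.} Spiked covariance model; Haar random matrices; total variation; growing rank; BBP transition; local asymptotic normality.\par}

\tableofcontents

\section{Introduction}

Two independent low-rank effects in high dimension act along nearly orthogonal subspaces. It is therefore tempting to treat the subspaces as exactly orthogonal, which turns the sum of the two effects into a classical spiked model. Sakuma and Valeau \cite{sv} found when this changes the law of a sample outlier: for fixed ranks, it does so once the sample size $n$ is comparable to the square of the dimension $p$.

In this paper we ask when the substitution can be noticed at all, by an observer who may use every sample eigenvalue. The answer depends strongly on the ranks. The required sample size can fall from $p^2$ to far below $p$, and over a polynomial range of ranks it stays exactly at a BBP threshold.

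\subsection{The classical spiked covariance model}

We normalize the noise variance to one, and we put $\kappa=2$ for real data and $\kappa=1$ for complex data. In the model of Johnstone \cite{j01}, the population eigenvalues are $1+\theta_1,\dots,1+\theta_K,1,\dots,1$. Suppose that $K$ is fixed and $p/n\to c\in(0,\infty)$, and set
\[
 \phi(\theta)=(1+\theta)\Bigl(1+\frac c\theta\Bigr),\qquad \phi'(\theta)=1-\frac c{\theta^2}.
\]
A simple spike $\theta$ above the BBP threshold $\sqrt c$ produces an outlier near $\phi(\theta)$, with asymptotic variance $\kappa(1+\theta)^2\phi'(\theta)/n$ \cite{bbp,bs06,by08}. A spike below the threshold produces none, but it still shifts the linear spectral statistics by an amount comparable to their fluctuations \cite{omh1,omh2}.

\subsection{The question studied in this paper}

Let $A_p$ and $B_p$ be deterministic positive semidefinite matrices with nonzero eigenvalues $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_s$. The model of \cite{sv} has population covariance
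\begin{equation}\label{e:model}
 \Sigma_p=A_p+O_pB_pO_p^*+I_p,
\end{equation}
where $O_p$ is Haar distributed and is drawn once for the whole sample. Let $P_p$ be the joint law of all sample eigenvalues in this model. Let $Q_\theta$ be the same law in the classical model with spikes $\theta=(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s)$. We determine the total variation distance $\dtv(P_p,Q_\theta)$.

This number is the largest error made on the probability of a spectral event when \eqref{e:model} is replaced by the classical model. It also describes the best test of exact orthogonality against independent orientation, whose two error probabilities add up to $1-\dtv(P_p,Q_\theta)$.

\subsection{Two traces of the rotation}

We first explain the answer heuristically.

\textbf{The outliers.} Spikes from different families repel each other. By second-order perturbation theory \cite{cfhls,sv}, the mean displacement of $\alpha_i$ is close to $\delta_i=p^{-1}\sum_j\alpha_i\beta_j/(\alpha_i-\beta_j)$, which is of order $s/p$. If $\alpha_i$ is supercritical, its outlier moves by $\phi'(\alpha_i)\delta_i$, against a noise of order $n^{-1/2}$. Adding squared signal-to-noise ratios suggests a contribution of order $nrs^2/p^2$ from the outliers of $A_p$, and $nr^2s/p^2$ from those of $B_p$. Each contribution exists only above the corresponding BBP threshold.

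\textbf{The bulk.} The rotation preserves $\tr\Sigma_p$ and increases $\tr\Sigma_p^2$ by about $2\tr A_p\tr B_p/p$. For $n=O(p)$, this quantity can be estimated with an error of order $p/n$, whether or not there are outliers. This suggests a signal-to-noise ratio of order $nrs/p^2$. Higher power sums contribute at the same order when $n\asymp p$.

The main work is to prove that the spectrum contains no further information.

\subsection{Main results}

Theorem~\ref{t:main} states that, when $r+s\to\infty$ and $r+s=o(p)$,
\[
 \dtv(P_p,Q_\theta)=2\Phi(D_p/2)-1+o(1).
\]
Here $\Phi$ is the standard normal distribution function, and $D_p^2$ is the sum of the two contributions above, given with their constants in \eqref{e:D}. Table~\ref{t:four} shows the resulting phase diagram in the simplest case.

\begin{table}[H]
\centering\small
\caption{The four regimes when all $\alpha_i=\alpha$ and all $\beta_j=\beta$, with $\alpha>\beta$ (Corollary~\ref{c:flat}).}\label{t:four}
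\begin{tabular}{@{}llll@{}}
\toprule
Ranks & Critical sample size & Transition & Source of information\\
\midrule
$rs(r+s)\ll p$ & $n\asymp p^2/(rs(r+s))$ & Gaussian profile & outliers\\
$rs^2\ll p\ll r^2s$ & $n=p/\beta^2$ & jump from $0$ to $1$ & outliers of $B_p$\\
$rs\ll p\ll rs^2$ & $n=p/\alpha^2$ & jump from $0$ to $1$ & outliers of $A_p$\\
$p\ll rs$ & $n\asymp p^2/(rs)$ & Gaussian profile & bulk\\
\bottomrule
\end{tabular}
\end{table}

For example, let $r=s$ and $n\asymp p$. The classical model is then accurate in total variation exactly when $r=o(p^{1/3})$ if $\alpha$ is supercritical, and exactly when $r=o(p^{1/2})$ if $\alpha$ is strictly subcritical. For fixed ranks, Theorem~\ref{t:fixed} shows that no spectral statistic sees the rotation before $n\asymp p^2$, and gives the limiting distance at that scale.

\subsection{Related work}

\textbf{Haar-rotated spikes.} The limits of the population spikes were studied by Collins, Hasebe and Sakuma \cite{chs}, and their fluctuations by Collins et al.\ \cite{cfhls}. The closest work is \cite{sv}, which introduces the sampling step and finds the limit law of each outlier for fixed ranks and distinct strengths. It does not compare the laws of the whole spectra.

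\textbf{Likelihood ratios for a fixed number of spikes.} Onatski, Moreira and Hallin \cite{omh1,omh2} obtained the limit of the likelihood ratio against white noise below the BBP threshold; see also \cite{jo,bm,jcl}. Our bulk term is built from the mixed derivative of their covariance kernel $-\kappa^{-1}\log(1-\theta\theta'/c)$. Dharmawansa, Johnstone and Onatski \cite{djo} proved local asymptotic normality for one supercritical spike of an $F$-ratio. The one-spike expansions in our appendices are differentiated versions of these results, with moment bounds on the remainders.

\textbf{Growing rank.} The spectral likelihood is a spherical integral. Following Guionnet and Ma\"ida \cite{gm}, Husson and Ko \cite{hk} computed its logarithm for every rank $K=o(p)$, with an error $o(Kp)$. Our question requires a difference of two such logarithms with an error $o(1)$. First-order results on outliers at sublinear rank, in an additive model, are given in \cite{shm}.

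\textbf{Techniques.} The Gaussian representation of a rank-one spherical integral appears in \cite{gm,kw}. The resolvent treatment of outliers follows \cite{bgn}. Second moments over random signs, and tests based on $\tr\Sigma^2$, are used for covariance testing by Cai and Ma \cite{cm}.

\textbf{Our contribution.} We obtain the distance between the two spectra, an optimal test, and the phase diagram. The underlying likelihood expansion holds around a model with $o(p)$ spikes, which may lie on both sides of the threshold. The constant-order expansions cited above concern finitely many spikes on one side. We avoid spherical integrals of growing rank by showing that the derivative in each spike can be computed in a one-spike model, accurately enough for the errors to be summed.

\subsection{Organization of the paper}

Section~\ref{s:mod} contains the notation and the assumptions, and Section~\ref{s:res} the results. Section~\ref{s:prf} deduces them from two propositions on the classical model, which are proved in Appendices~\ref{a:sub} and~\ref{a:sup}. Section~\ref{s:disc} discusses their scope.

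\section{Model, notation and preliminaries}\label{s:mod}

\subsection{The model}

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, with $O_p$ orthogonal or unitary accordingly. A standard Gaussian variable has density proportional to $\exp(-|x|^2/\kappa)$. Put $K=r+s$. The ranks and the strengths may depend on $p$, and we assume the following for a fixed $\eta>0$.
\begin{itemize}
\item[(A1)] $n,p\to\infty$, $p/n\to c\in[0,\infty]$, $K=o(p)$, and all spikes lie in $[\eta,1/\eta]$.
\end{itemize}

For $\vt\in(0,\infty)^K$, put $\lambda_\ell=1+\vt_\ell$ for $\ell\le K$ and $\lambda_j=1$ for $K<j\le p$. Let $z_1,\dots,z_p$ be independent standard Gaussian vectors in $\mathbb F^n$, and define
\[
 G=\sum_{j\le p}\lambda_jz_jz_j^*,\qquad G_0=\sum_{j>K}z_jz_j^*,\qquad
 G_\ell=G_0+\lambda_\ell z_\ell z_\ell^*\quad(1\le\ell\le K).
\]
Up to zeros, the sample spectrum of the classical model with spikes $\vt$ is the spectrum of $G/n$. We denote its law by $Q_\vt$. The matrix $G_\ell$ describes a one-spike model in dimension $q=p-K+1$. We put $\gamma=n/q$. A \emph{linear spectral statistic} is a variable of the form $\tr f(G/n)$.

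By Haar invariance we may take $A_p$ and $B_p$ diagonal. Let $(o_{ij})$ be the $r\times s$ corner of $O_p$. Computing the Gram matrix of the vectors $\sqrt{\alpha_i}\,e_i$ and $\sqrt{\beta_j}\,O_pe_j$ shows that the spikes of $\Sigma_p$ are the eigenvalues of
\[
 H=\Theta+V,\qquad \Theta=\diag(\theta),\qquad
 V=\begin{pmatrix}0&(\sqrt{\alpha_i\beta_j}\,o_{ij})\\ (\sqrt{\alpha_i\beta_j}\,o_{ij})^*&0\end{pmatrix}.
\]
Write $Q_H$ for $Q_\vt$ when $\vt$ is the spectrum of $H$. This is the law of the sample spectrum given $O_p$, and $P_p=\E\,Q_H$.

\subsection{Conventions}

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{tr}}$. We write $X^\circ=X-\E X$. The notation $O_*(a)$ stands for a variable that is $O(a)$ in every $L^d$, $d<\infty$, and $o_2(a)$ for one that is $o(a)$ in $L^2$. An event is \emph{overwhelming} if its complement has probability $O((n+p)^{-d})$ for every $d$. The variables to which we apply this notion have polynomially bounded moments, so such complements do not affect our estimates. Estimates on the classical model are uniform in $\vt\in[\eta/2,2/\eta]^K$.

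\subsection{Known results}

\textbf{(F1) Concentration} \cite{agz,meckes}. For a locally Lipschitz function $F$ of standard Gaussian variables and $d\ge2$, the Poincar\'e inequality gives $\|F^\circ\|_{L^d}\le C_d\|\nabla F\|_{L^d}$. For a function of $(o_{ij})$ the same holds with an extra factor $p^{-1/2}$. In particular,
\begin{equation}\label{e:varo}
 \Var\sum a_{ij}|o_{ij}|^2\le Cp^{-2}\sum a_{ij}^2 .
\end{equation}
Moreover $\E|o_{ij}|^2=1/p$, $|o_{ij}|^2=O_*(1/p)$ and $\|V\|=O_\Pb(\sqrt{K/p})$. Any fixed number of the $\sqrt p\,o_{ij}$ converge in law to independent standard Gaussians.

\medskip\noindent
\textbf{(F2) First-order limits} \cite{bs10,bs06}. Let $c<\infty$ and $e_c=(1+\sqrt c)^2$. Then $\|G_0/n\|\to e_c$, and $n^{-1}\tr(w-G_0/n)^{-1}$ converges to the Cauchy transform $m(w)$ of a probability measure on $[0,e_c]$, with
\[
 m(\phi(\theta))=\frac1{1+\theta}\quad(\theta>\sqrt c),\qquad
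 m(\phi(\theta))=\frac\theta{c+\theta}\quad(\theta<\sqrt c).
\]
The norm $\|G_\ell/n\|$ is $\phi(\vt_\ell)+o_\Pb(1)$ above the threshold and $e_c+o_\Pb(1)$ below it. By (F1), these approximations hold to any fixed accuracy on overwhelming events. If $c=\infty$, then $\|G_0/q-I\|$ and $\|G_\ell/q-I\|$ are $O_*(\sqrt\gamma)$.

\medskip\noindent
\textbf{(F3) A quadratic statistic.} With $\Xi_j=z_jz_j^*-I_n$, put
\[
 U=\Bigl\|G-\Bigl(\sum_j\lambda_j\Bigr)I_n\Bigr\|_F^2=\sum_{i,j\le p}\lambda_i\lambda_j\tr\Xi_i\Xi_j .
\]
The variables $\tr\Xi_i\Xi_j$, $i\le j$, are uncorrelated. For $i=j$ they have mean $n(n+\kappa-1)$ and variance $O(n^3)$. For $i<j$ they have mean zero and variance $\kappa n(n+\kappa-1)$.

\subsection{Hidden and visible spikes}

We call $(\alpha_i)$ and $(\beta_j)$ the two \emph{families}.
\begin{itemize}
\item[(A2)] The indices $1,\dots,K$ are partitioned into a set $L$ of \emph{hidden} spikes, with $\theta_\ell\le\sqrt c-\eta$, and \emph{visible groups}. Each visible group $J$ lies in one family, and the interval spanned by its spikes is at distance at least $\eta$ from all other spikes.
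\end{itemize}
The number of groups is then bounded. For a visible group $J$, let $s_J$ be the size of the other family. For $\ell\in J$ put
\[
 \delta_\ell=\delta_J(\theta_\ell),\qquad
 \delta_J(x)=\frac1p\sum_{k\text{ in the other family}}\frac{x\,\theta_k}{x-\theta_k}.
\]
Thus $|\delta_\ell|\le Cs_J/p$.
\begin{itemize}
\item[(A3)] Every visible group satisfies $\sum_{\ell\in J}(1-c/\theta_\ell^2)_+\,\delta_\ell^2\ge\eta|J|s_J^2/p^2$, and
\[
 \lim_{\eps\to0}\limsup_{p\to\infty}\max_J\frac{\#\{\ell\in J:|\theta_\ell-\sqrt c|\le\eps\}}{|J|}=0 .
\]
\end{itemize}

\begin{rem}
If all spikes are at most $\sqrt c-\eta$, as happens when $c=\infty$, we declare them all hidden, and (A2)--(A3) impose nothing more. The families may then interlace or coincide. If $c=0$, all spikes are visible. The first part of (A3) holds, after decreasing $\eta$, if $J$ lies on one side of the other family and a fixed proportion of its spikes exceed $\sqrt c+\eta$. Multiplicities are arbitrary, and a group may fill an interval containing $\sqrt c$.
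\end{rem}

\section{Main results}\label{s:res}

\subsection{The growing-rank theorem}

Let $A_L$ and $B_L$ be the diagonal matrices of the hidden spikes of the two families. Define $D_p\ge0$ by
\begin{equation}\label{e:D}
 \kappa D_p^2=
 \underbrace{n\sum_{\ell\notin L}\frac{(1-c/\theta_\ell^2)_+}{(1+\theta_\ell)^2}\,\delta_\ell^2}_{\text{outliers}}
 +\underbrace{\sum_{m\ge2}m\Bigl(\frac np\Bigr)^m b_m^2}_{\text{bulk}},
 \qquad b_m=\frac1p\sum_{a=1}^{m-1}\tr A_L^a\,\tr B_L^{m-a}.
\end{equation}
A group $J$ contributes an amount of order $n|J|s_J^2/p^2$. If $r_L$ and $s_L$ count the hidden spikes of the two families, the bulk term is of order $(nr_Ls_L/p^2)^2$.

\begin{thm}[Distance to the classical model]\label{t:main}
Assume (A1)--(A3) and $K\to\infty$. Then
\[
 \dtv(P_p,Q_\theta)=2\Phi(D_p/2)-1+o(1).
\]
There is a test based on one linear spectral statistic whose error probabilities add up to the optimal value $2\Phi(-D_p/2)+o(1)$. If $D_p$ is bounded, then also $\dtv(Q_H,P_p)\to0$ in probability.
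\end{thm}

\begin{rem}
The last assertion says that the sample spectrum is asymptotically independent of $O_p$, even when the presence of the rotation can be detected with nontrivial power. At growing rank, the optimal test detects the mean repulsion between the families.
\end{rem}

\subsection{An example: two projections}

\begin{cor}[The four regimes]\label{c:flat}
Let all $\alpha_i=\alpha$ and all $\beta_j=\beta$, with $\alpha>\beta>0$ fixed, $K\to\infty$ and $K=o(p)$. Let $n=n(p)$ be arbitrary, and put $d_p=\dtv(P_p,Q_\theta)$.
\begin{itemize}
\item[(i)] If $rs(r+s)\ll p$, then $d_p=2\Phi(D/2)-1+o(1)$ with
\[
 D^2=\frac{nrs}{\kappa p^2}\Bigl(\frac{\alpha\beta}{\alpha-\beta}\Bigr)^2
 \Bigl(\frac s{(1+\alpha)^2}+\frac r{(1+\beta)^2}\Bigr).
\]
\item[(ii)] If $rs^2\ll p\ll r^2s$, then $d_p\to0$ when $\limsup n\beta^2/p<1$, and $d_p\to1$ when $\liminf n\beta^2/p>1$.
\item[(iii)] If $rs\ll p\ll rs^2$, the conclusion of (ii) holds with $\alpha$ in place of $\beta$.
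\item[(iv)] If $p\ll rs$, then $d_p=2\Phi(D/2)-1+o(1)$ with $D=\sqrt{2/\kappa}\,\alpha\beta\,nrs/p^2$.
\end{itemize}
\end{cor}

In (ii), the outliers of $A_p$ are already present for $p/\alpha^2<n<p/\beta^2$, and still no test does better than guessing.

\subsection{The fixed-rank theorem}

For fixed distinct spikes, \cite[Proposition~2.3]{sv} states that the displacements of the eigenvalues of $H$, multiplied by $p$, converge jointly in law to the vector $W$ with coordinates
\[
 W_i=\sum_j\frac{\alpha_i\beta_j}{\alpha_i-\beta_j}|g_{ij}|^2,\qquad
 W_{r+j}=\sum_i\frac{\alpha_i\beta_j}{\beta_j-\alpha_i}|g_{ij}|^2,
\]
where the $g_{ij}$ are independent standard Gaussians in $\mathbb F$.

\begin{thm}[Fixed ranks]\label{t:fixed}
Let $r,s$ and the spikes be fixed, with distinct spikes, and let $p^2/n\to\tau\in[0,\infty]$. Let $\mathcal G$ be a centered real Gaussian vector with covariance $\diag(\kappa(1+\theta_\ell)^2)$, independent of $W$. For $0<\tau<\infty$,
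\[
 \dtv(P_p,Q_\theta)\to\dtv\bigl(\mathrm{Law}(\mathcal G+\tau^{-1/2}W),\mathrm{Law}(\mathcal G)\bigr).
\]
The limit is $0$ if $\tau=\infty$ and $1$ if $\tau=0$.
\end{thm}

\section{Proofs}\label{s:prf}

We join the two models by a path of spikes and show that the score along the path is close to a multiple of one linear spectral statistic. Sections~\ref{ss:one} and~\ref{ss:lan} concern the classical model. Section~\ref{ss:pop} removes the random part of the displacement of the visible spikes.

\subsection{Reduction to one spike}\label{ss:one}

\begin{lem}[One spike at a time]\label{l:one}
Put $T_\ell=(\|z_\ell\|^2-n)/(\kappa\lambda_\ell)$ and $S_\ell=\E[T_\ell\mid G_\ell]$. For every function $F$ of the spectrum with polynomial growth,
$\partial_{\vt_\ell}\E F=\E[FS_\ell]$. Moreover,
\begin{equation}\label{e:l2}
 \dtv(Q_\vt,Q_{\vt'})\le\sqrt n\,\|\vt-\vt'\|_2 .
\end{equation}
\end{lem}

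\begin{proof}
Differentiating the Gaussian density gives $\partial_{\vt_\ell}\E F=\E[FT_\ell]$. Since $G-G_\ell$ is independent of $(z_\ell,G_0)$, we may replace $T_\ell$ by $S_\ell$. The $T_\ell$ are independent and centered with variance at most $n$, so integration along a segment gives \eqref{e:l2}.
\end{proof}

The next two propositions evaluate sums of the $S_\ell$. For a compact interval $\cI$, a \emph{form} is a finite linear combination of the maps $\varphi\mapsto\varphi(x)$ and $\varphi\mapsto\varphi'(x)$, $x\in\cI$. Its norm in the dual of $C^3(\cI)$ is denoted by $\|\cdot\|_{-3}$.

\begin{prop}[Subcritical scores]\label{p:sub}
Assume (A1) with $c>0$, and fix a compact interval $\cI\subset(0,\sqrt c)$. Then $\|S_\ell\|_{L^2}=O(1)$ for $\vt_\ell\in\cI$. Let $\cB$ be a form with $\cB(1)=0$ and $\gamma\|\cB\|_{-3}=O(1)$. There are a linear spectral statistic $Y_\cB$ and a centered function $Y^0$ of $G_0$ with the following properties.
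\begin{itemize}
\item[(i)] $Y_\cB^\circ=Y^0+o_2(1)$ and $\kappa\Var Y^0=\sum_{m\ge2}m\gamma^m\cB(x^{m-1})^2+o(1)$.
\item[(ii)] Let $h\in\mathbb R^K$ have bounded entries, vanishing unless $\vt_\ell\in\cI$, and put $\cH(\varphi)=\sum h_\ell\varphi(\vt_\ell)$. Suppose that $\gamma\|\cH-t\cB\|_{-3}\to0$ with $t$ bounded, and that $\cH(1)=0$ if $c=\infty$. Then $\sum h_\ell S_\ell=tY^0+o_2(1)$.
\end{itemize}
The function defining $Y_\cB$ does not depend on $\vt$ if $c<\infty$, and depends only on $\sum\vt_\ell$ if $c=\infty$.
\end{prop}

\begin{prop}[Supercritical scores]\label{p:sup}
Assume (A1) with $c<\infty$, and fix a compact interval $\cI\subset(\sqrt c,\infty)$ and $\eps>0$. For $\vt_\ell\in\cI$ there are variables $\Upsilon_\ell$, independent and centered given $G_0$, with $\Var\Upsilon_\ell=n\phi'(\vt_\ell)/(\kappa\lambda_\ell^2)+o(n)$, such that:
\begin{itemize}
\item[(i)] $\sum h_\ell S_\ell=\sum h_\ell\Upsilon_\ell+o_2(\sqrt n\|h\|_2)$ for $h$ supported on these indices.
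\end{itemize}
Let $u$ be bounded in $C^3$ and supported in an interval $\cI_0\subset\cI$. Suppose that at most $N$ spikes lie within $\eps$ of $\cI_0$, with $N\ge1$. Let $f(0)=0$, $f'(\phi(x))=u(x)/(\kappa(1+x)^2)$ for $x\in\cI_0$, and $f'=0$ outside $\phi(\cI_0)$. Then $Y_u=n\tr f(G/n)$ satisfies:
\begin{itemize}
\item[(ii)] $Y_u^\circ=\sum u(\vt_\ell)\Upsilon_\ell+o_2(\sqrt{nN})$.
\item[(iii)] $\partial_{\vt_\ell}\E Y_u=n\,u(\vt_\ell)\phi'(\vt_\ell)/(\kappa\lambda_\ell^2)+o(n)$ for all $\ell$. This derivative is $O(N)$ if $\operatorname{dist}(\vt_\ell,\cI_0)\ge\eps$.
\end{itemize}
\end{prop}

\subsection{From scores to likelihood ratios}\label{ss:lan}

\begin{lem}\label{l:lan}
Let $\vt(t)$, $0\le t\le1$, be a $C^1$ path, and write $\E_t$ for expectation at $\vt(t)$. Let $Y$ be a function of the spectrum with polynomial growth and $\E_0Y=0$, and let $I=I_p$ be bounded. Suppose that, uniformly in $t$, at the parameter $\vt(t)$,
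\[
 \sum_\ell\dot\vt_\ell(t)S_\ell=2tY^\circ+o_2(1),\qquad \Var Y=I+o(1).
\]
Then $Y$ is tight at both endpoints and is asymptotically $\mathcal N(0,I)$ at $t=0$. For every fixed $a$, uniformly over $|F|\le\mathbf 1_{\{|Y|\le a\}}$,
\begin{equation}\label{e:tilt}
 \E_1F=\E_0\bigl[Fe^{Y-I/2}\bigr]+o(1).
\end{equation}
Hence $\dtv(Q_{\vt(1)},Q_{\vt(0)})=2\Phi(\sqrt I/2)-1+o(1)$, and the event $\{Y>I/2\}$ attains this value up to $o(1)$.
\end{lem}

\begin{proof}
We may assume that $I\to I_\infty$. Lemma~\ref{l:one} gives $\frac d{dt}\E_tY=2tI+o(1)$. Thus $\E_tY=t^2I+o(1)$, the variable $Y$ is tight at every $t$, and $\sum\dot\vt_\ell S_\ell=2t(Y-t^2I)+o_2(1)$.

Put $\mathcal L_t=\exp(t^2Y-t^4I/2)$. For $F$ as in the statement and $t_0\in[0,1]$, it follows that the derivative of $t\mapsto\E_t[F\mathcal L_{t_0}/\mathcal L_t]$ is $o(1)$. Therefore $\E_{t_0}F=\E_0[F\mathcal L_{t_0}]+o(1)$, which contains \eqref{e:tilt}.

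Take for $F$ a continuous cutoff of $Y$ and let $a\to\infty$. By tightness, any weak limit of the law of $Y$ at $t=0$ has Laplace transform $e^{v^2I_\infty/2}$ for $v\in[0,1]$, so it is $\mathcal N(0,I_\infty)$. By \eqref{e:tilt}, the likelihood ratio is $e^{Y-I/2}+o_\Pb(1)$. The distance is then $\E_0(1-e^{Y-I/2})_+ +o(1)$, which gives the last assertions.
\end{proof}

\subsection{The visible blocks of the population matrix}\label{ss:pop}

Let $V_\ell$ be the $\ell$-th row of $V$. For $\ell$ in a visible group $J$, put $w_\ell=\sum_{k\notin J}|V_{\ell k}|^2/(\theta_\ell-\theta_k)$. Then $\E w_\ell=\delta_\ell$, and $\Var w_\ell=O(s_J/p^2)$ by \eqref{e:varo}.

\begin{lem}[Effective block]\label{l:block}
There is $\eps_0>0$ such that, when $\|V\|\le\eps_0$, the $|J|$ eigenvalues of $H$ near the group $J$ are those of a Hermitian matrix $\Theta_J+E$, where $\Theta_J=\diag(\theta_\ell)_{\ell\in J}$, $\|E\|=O(\|V\|)$, and
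\[
 E_{\ell\ell}=w_\ell+O(\|V\|\|V_\ell\|^2),\qquad
 \sum_{\ell\ne k}|E_{\ell k}|^4=O_\Pb\Bigl(\frac{|J|^2s_J^2}{p^4}\Bigr),\qquad
 \|E\|_{\mathrm{tr}}=O_\Pb\Bigl(\frac{|J|s_J}p\Bigr).
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the Riesz projection of $H$ for a contour at distance $\eta/2$ from the interval spanned by $J$. Set $\Theta_J+E=\Pi_{JJ}^{-1/2}(H\Pi)_{JJ}\Pi_{JJ}^{-1/2}$. This is the matrix of $H$ in an orthonormal basis of the range of $\Pi$. The formula extends to a bounded holomorphic function of $V$ on an operator-norm ball of fixed radius. By Cauchy's estimates, its first three derivatives on a smaller ball are bounded in operator norm, independently of the dimensions.

Let $\ell\in J$. If $V_\ell=0$, then row and column $\ell$ of $E$ vanish. Changing the sign of row and column $\ell$ of $V$ has the same effect on $E$.

Write $V=V'+V''$, where $V''$ consists of row and column $\ell$. The entry $E_{\ell\ell}$ is even in $V''$ and vanishes at $V''=0$. Taylor's formula gives
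\[
 E_{\ell\ell}=\tfrac12D^2E_{\ell\ell}(V')[V'',V'']+O(\|V_\ell\|^3)
 =\tfrac12D^2E_{\ell\ell}(0)[V'',V'']+O(\|V\|\|V_\ell\|^2).
\]
When $V'=0$, the matrix $E$ is diagonal, and second-order eigenvalue perturbation identifies the main term as $w_\ell$.

For $k\ne\ell$ in $J$, the entry $E_{\ell k}$ vanishes on the subspaces $\{V_\ell=0\}$ and $\{V_k=0\}$. They span the space of matrices of the shape of $V$, because $V_{\ell k}=0$. So the differential of $E_{\ell k}$ vanishes on their intersection, and $|E_{\ell k}|+\|\nabla E_{\ell k}\|\le C(\|V_\ell\|+\|V_k\|)$. Multiply $E_{\ell k}$ by a Lipschitz cutoff of $\|V\|$, equal to one near zero. The product is centered by sign symmetry, and its gradient is $O_*(\sqrt{s_J/p})$. By (F1) its fourth moment is $O(s_J^2/p^4)$, which proves the second estimate.

Finally, with $R=(w-\Theta)^{-1}$, we have $(w-H)^{-1}=R+RVR+RV(w-H)^{-1}VR$. The $JJ$ block of $RVR$ is zero, and on the contour that of the last term has trace norm $O(\sum_{\ell\in J}\|V_\ell\|^2)$. The same bound follows for $\Pi_{JJ}-I$, for $(H\Pi)_{JJ}-\Theta_J$, and hence for $E$.
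\end{proof}

\begin{lem}[Removing off-diagonal entries]\label{l:off}
Let $H_1,H_2$ be positive definite, with $H_1$ of size $d\le n$, and let $H_1^{\mathrm d}$ be the diagonal part of $H_1$. Then
\[
 \dtv(Q_{H_1\oplus H_2},Q_{H_1^{\mathrm d}\oplus H_2})\le C\varsigma,\qquad
 \varsigma=n\Bigl(\sum_{\ell\ne k}|(H_1)_{\ell k}|^4\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
We may assume that $\varsigma$ is small. Let $I+\Gamma$ be the correlation matrix of $I+H_1$. Then $n^2\sum|\Gamma_{\ell k}|^4\le\varsigma^2$ and $\|\Gamma\|_F^2\le\varsigma$.

Conjugating $H_1$ by a diagonal matrix $\mathcal E=\diag(\epsilon)$ of independent random signs preserves the law of the spectrum. It therefore suffices to compare the mixture of the laws $\mathcal N(0,I+\mathcal E\Gamma\mathcal E)^{\otimes n}$ with $\mathcal N(0,I)^{\otimes n}$. Gaussian integration gives
\[
 1+\chi^2=\E\det(I-\Gamma\mathcal E\Gamma\mathcal E)^{-n/\kappa}\le\E\exp(\epsilon^\top M\epsilon),\qquad
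 M_{\ell k}=\frac n\kappa\bigl(|\Gamma_{\ell k}|^2+|(\Gamma^2)_{\ell k}|^2\bigr).
\]
Here we used $-\log\det(I-T)\le\tr T+\|T\|_F^2$ for $T=\Gamma\mathcal E\Gamma\mathcal E$. By Cauchy--Schwarz, $\tr M\le nd\sum|\Gamma_{\ell k}|^4\le\varsigma^2$. The second summand of $M$ is positive semidefinite, so $\|M\|_F\le\varsigma+\varsigma^2$.

Since $M$ has nonnegative entries, replacing the signs by real standard Gaussians increases every moment of the quadratic form. Thus $1+\chi^2\le\det(I-2M)^{-1/2}\le e^{C\varsigma^2}$, and $\dtv\le\sqrt{\chi^2}$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

By passing to subsequences, we may assume that $D_p$ is bounded (Steps 1--4) or tends to infinity (Steps 5--6).

\step{Step 1: orders of magnitude.}
If there is a visible group $J$, then $c<\infty$ and $K=o(n)$. We claim that
\begin{equation}\label{e:orders}
 \frac{n|J|s_J^2}{p^2}=O(1),\qquad \frac{|J|s_J}p\to0,\qquad \frac{n|J|s_J}{p^2}\to0 .
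\end{equation}
The first relation follows from (A3), and it gives $|J|s_J/p=O(\sqrt{|J|/n})\to0$. For $c>0$, the third follows from the second. For $c=0$, summing the first over all groups gives $nrsK/p^2=O(1)$, and we use $K\to\infty$.

Since $rs\le r_Ls_L+\sum_J|J|s_J$ and the bulk term is bounded, we also have $\gamma rs/p=O(1)$.

\step{Step 2: making the visible displacements deterministic.}
For each visible group, Lemmas~\ref{l:block} and~\ref{l:off} allow us to delete the off-diagonal entries of $E$, at a cost $O_\Pb(n|J|s_J/p^2)=o_\Pb(1)$ in total variation. Moreover,
\[
 n\sum_{\ell\in J}(E_{\ell\ell}-\delta_\ell)^2
 =O_\Pb\Bigl(\frac{n|J|s_J}{p^2}\Bigr)+\|V\|^2\,O_\Pb\Bigl(\frac{n|J|s_J^2}{p^2}\Bigr)=o_\Pb(1).
\]
By \eqref{e:l2}, the visible spikes of $H$ may thus be replaced by $\theta_\ell+\delta_\ell$.

Fix a small $\eps<\eta/4$. Consider the part of the interval spanned by $J$ that lies above $\sqrt c+2\eps$. Let $\chi_J$ be a smooth cutoff equal to one there and supported within distance $\eps$ of it, and put $u_J=\chi_J\delta_J$. Then $(p/s_J)u_J$ is bounded in $C^3$.

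We now replace $\delta_\ell$ by $u_J(\theta_\ell)$. For the spikes below $\sqrt c-2\eps$, this costs $O(|J|s_J/p)=o(1)$, because $\|S_\ell\|_{L^2}=O(1)$. For those within $2\eps$ of $\sqrt c$, \eqref{e:l2}, \eqref{e:orders} and (A3) bound the cost by $\rho(\eps)+o(1)$. Here and below, $\rho(\eps)$ denotes a quantity that tends to zero with $\eps$.

\step{Step 3: the path of the hidden spikes.}
Suppose that $L\ne\emptyset$, so that $c>0$. By Rellich's theorem, the eigenvalues of $\Theta+tV$ have analytic branches $\mu_\ell(t)$, with $\mu_\ell(0)=\theta_\ell$ and $|\dot\mu_\ell|\le\|V\|$. On $\cI=[\eta/2,\min(\sqrt c-\eta/2,2/\eta)]$, define the forms
\[
 \cH_t(\varphi)=\sum_{\ell\in L}\dot\mu_\ell(t)\varphi(\mu_\ell(t)),\qquad
 \cB(\varphi)=\frac1p\sum_{\alpha_i,\beta_j\text{ hidden}}\alpha_i\beta_j\,\varphi[\alpha_i,\beta_j],
\]
where $\varphi[x,y]$ is the divided difference. Then $\cB(1)=0$, $\cB(x^{m-1})=b_m$ and $\|\cB\|_{-3}=O(rs/p)$. We claim that
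\begin{equation}\label{e:velocity}
 \gamma\sup_{0\le t\le1}\|\cH_t-2t\cB\|_{-3}\to0\quad\text{in probability}.
\end{equation}

Let $\|\varphi\|_{C^3}\le1$. Choose $\tilde\varphi$, with bounded support and bounded $C^3$ norm, equal to $\varphi$ within $\eta/4$ of the hidden spikes and to zero within $\eta/4$ of the visible ones. For $\|V\|<\eta/4$,
\[
 \cH_t(\varphi)=\tr V\tilde\varphi(\Theta+tV)
 =2t\sum_{i,j}\alpha_i\beta_j\,\tilde\varphi[\alpha_i,\beta_j]\,|o_{ij}|^2+O(\|V\|\|V\|_F^2).
\]
For the remainder, Duhamel's formula gives $\|\partial_t^2e^{\mathrm i\xi(\Theta+tV)}\|_F\le\xi^2\|V\|\|V\|_F$, and the Fourier transform of $\tilde\varphi$ has a bounded absolute second moment.

This remainder is $o_\Pb(rs/p)$. Pairs with a visible index contribute $O_\Pb(\sum_J|J|s_J/p)=o_\Pb(1)$. In the other pairs, \eqref{e:varo} shows that replacing $|o_{ij}|^2$ by $1/p$ costs $O_\Pb(\sqrt{rs}/p)=o_\Pb(rs/p)$ for each $\varphi$. The bound $o_\Pb(rs/p)$ is uniform in $\varphi$, because the unit ball of $C^3$ is precompact in $C^1$ and $\sum|o_{ij}|^2=O_\Pb(rs/p)$. With Step 1, this proves \eqref{e:velocity}.

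If $c=\infty$, all spikes are hidden, so $\cH_t(1)=\tr V=0$ and the sum of the spikes is constant along the path.

\step{Step 4: conclusion for bounded $D_p$.}
Passing to a further subsequence, we may assume that $\|V\|\to0$ and \eqref{e:velocity} hold almost surely, and we fix such a realization. Consider the path
\[
 \vt_\ell(t)=\mu_\ell(t)\quad(\ell\in L),\qquad \vt_\ell(t)=\theta_\ell+t^2u_J(\theta_\ell)\quad(\ell\in J).
\]
Let $Y$ be $Y_\cB+\sum_JY_{u_J}$, centered under $Q_\theta$, with $Y_\cB=0$ if $L=\emptyset$. This statistic does not depend on $O_p$.

Apply Proposition~\ref{p:sub} to the hidden spikes. Apply Proposition~\ref{p:sup} to $(p/s_J)u_J$, with $N=|J|$. By \eqref{e:orders} and $\sup_t\|\vt(t)-\theta\|_\infty\to0$, we obtain
\[
 Y^\circ=Y^0+\sum_J\sum_{\ell\in J}u_J(\theta_\ell)\Upsilon_\ell+o_2(1),\qquad
 \sum_\ell\dot\vt_\ell S_\ell=2tY^\circ+o_2(1).
\]
The variables $Y^0$ and $\Upsilon_\ell$ are orthogonal. Hence $\Var Y=I+o(1)$, where $I$ is $D_p^2$ with $u_J(\theta_\ell)$ in place of $\delta_\ell$. We have used $q/p\to1$ and the uniform geometric convergence of the bulk series. By (A3), $|I-D_p^2|\le\rho(\eps)+o(1)$.

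Lemma~\ref{l:lan} now applies, and Step 2 gives $\dtv(Q_H,Q_{\vt(1)})\le\rho(\eps)+o_\Pb(1)$. The right side of \eqref{e:tilt} does not depend on $O_p$. Letting $a\to\infty$ and $\eps\to0$, we deduce that $\dtv(Q_H,Q_{H'})\to0$ in probability for an independent copy $H'$. By convexity, $\E\,\dtv(Q_H,P_p)\to0$. The formula for the distance follows, and the test $\{Y>I/2\}$ attains it when $\eps\to0$ slowly enough.

\step{Step 5: a diverging bulk term.}
Here $c>0$ and $nrs/p^2\to\infty$. The trace of the population matrix is the same in both models, so $U$ in (F3) is the same linear spectral statistic in both. Its standard deviation is $O(np)$ under $Q_\theta$ and under $Q_H$. Its means differ by $n(n+\kappa-1)\|V\|_F^2$. By \eqref{e:varo}, this is at least $\eta^2n^2rs/p$ with probability tending to one. Chebyshev's inequality gives a test with vanishing errors.

\step{Step 6: a diverging outlier term.}
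Here $n|J|s_J^2/p^2\to\infty$ for some group $J$. Put $a_p=|J|s_J/p$, $u=(p/s_J)u_J$ and $\varphi(x)=u(x)\phi'(x)/(\kappa(1+x)^2)$. By (A3), we can fix $\eps$ so that
\begin{equation}\label{e:mean}
 \sum_{\ell\in J}\varphi(\theta_\ell)\delta_\ell\ge a_p/C .
\end{equation}

Let $\theta+\Delta$ be the spectrum of $H$, arranged in the same order as $\theta$. The inequalities of Weyl and Lidskii give
\[
 \|\Delta\|_\infty\le\|V\|,\qquad \|\Delta\|_1\le\|V\|_{\mathrm{tr}}\le2s_J\|V\|,\qquad
 \sum_{\ell\in J}|\Delta_\ell|\le\|E\|_{\mathrm{tr}}=O_\Pb(a_p).
\]
Integrating Proposition~\ref{p:sup}(iii) along the segment from $\theta$ to $\theta+\Delta$, and using $p=O(n)$, we get
\[
 \frac1n\Bigl(\int Y_u\,dQ_H-\int Y_u\,dQ_\theta\Bigr)
 =\sum_{\ell\in J}\varphi(\theta_\ell)\Delta_\ell+o_\Pb(a_p).
\]

Expanding $\tr(\Theta_J+E)^m$ in two ways shows that $\sum_J\theta_\ell^{m-1}(\Delta_\ell-E_{\ell\ell})=O(\|E\|\|E\|_{\mathrm{tr}})$ for each $m$. By polynomial approximation and Lemma~\ref{l:block}, we may therefore replace $\Delta_\ell$ by $w_\ell$ in the last display.

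The variable $a_p^{-1}\sum_J\varphi(\theta_\ell)w_\ell$ has mean at least $1/C$ by \eqref{e:mean}, and variance $O(1/(|J|s_J))$. If $|J|s_J\to\infty$, it concentrates. If $|J|s_J$ stays bounded, it converges along subsequences to a nonzero linear combination of independent squared Gaussians, which has no atom. In both cases its reciprocal is tight.

The means of $Y_u$ thus differ by an amount of order at least $na_p$, in probability. By Proposition~\ref{p:sup}(ii), its standard deviations are $O(\sqrt{n|J|})=o(na_p)$. A two-sided test based on $Y_u$ has vanishing errors. \qed

\subsection{Proofs of Corollary~\ref{c:flat} and Theorem~\ref{t:fixed}}

We first note that $\dtv(P_p,Q_\theta)$ is nondecreasing in $n$. Indeed, conjugate both population matrices by an independent Haar matrix. The two densities of the sample then depend only on its spectrum. So $\dtv(P_p,Q_\theta)$ equals the distance between the laws of the full samples, which cannot increase when an observation is discarded.

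\begin{proof}[Proof of Corollary~\ref{c:flat}]
Assumptions (A2)--(A3) hold whenever $c\notin\{\alpha^2,\beta^2\}$, with each supercritical family as one group. By \eqref{e:D},
\[
 D_p^2\asymp\Bigl(\frac{nrs}{p^2}\Bigr)^2\ \ (c>\alpha^2),\qquad
 D_p^2\asymp\frac{rs^2}p\ \ (\beta^2<c<\alpha^2),\qquad
 D_p^2\asymp\frac{nrs(r+s)}{p^2}\ \ (c<\beta^2).
\]
Parts (ii) and (iii) follow by taking $c$ just above and just below the stated threshold and using monotonicity.

Part (i) is Theorem~\ref{t:main} if $n/p\to\infty$. If $n=O(p)$, both sides tend to zero, by comparison with a sample size $n'$ such that $p\ll n'\ll p^2/(rs(r+s))$. Part (iv) is Theorem~\ref{t:main} if $1\ll n\ll p$, since the term $m=2$ then dominates. By monotonicity, both sides tend to $0$ for bounded $n$, and to $1$ if $\liminf n/p>0$. Subsequences reduce the general case to these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
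Let $0<\tau<\infty$, so that $c=0$. Let $u_\ell$ be smooth bumps with disjoint supports and $u_\ell(\theta_\ell)=1$. Let $Y_\ell$ be $n^{-1/2}Y_{u_\ell}$, centered under $Q_\theta$. For fixed $x\in\mathbb R^K$, apply Proposition~\ref{p:sup} and Lemma~\ref{l:lan} to the path $\theta+t^2x/\sqrt n$. This gives
\[
 \frac{dQ_{\theta+x/\sqrt n}}{dQ_\theta}
 =\exp\sum_\ell\Bigl(x_\ell Y_\ell-\frac{x_\ell^2}{2\kappa(1+\theta_\ell)^2}\Bigr)+o_\Pb(1).
\]
By the Cram\'er--Wold device, finitely many such ratios converge jointly to the likelihood ratios of $\mathcal G+x$ against $\mathcal G$. The distance from $Q_\theta$ to any fixed finite mixture over $x$ therefore converges to its Gaussian counterpart.

Both families are Lipschitz in $x$ for $\dtv$, by \eqref{e:l2}, and the mixing law that defines $P_p$ converges weakly to that of $\tau^{-1/2}W$. Approximation by finite mixtures proves the formula. The case $\tau=\infty$ follows from \eqref{e:l2}. The case $\tau=0$ follows from monotonicity in $n$, because $W\ne0$ almost surely.
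\end{proof}

\section{Discussion}\label{s:disc}

\subsection{What the transitions mean for inference}

When $D_p\to0$, every spectral test or confidence set calibrated under the classical model keeps its asymptotic level under \eqref{e:model}. When $D_p\to\infty$, some calibration based on a linear spectral statistic fails completely. For fixed ranks the boundary is $n\asymp p^2$, as the results of \cite{sv} suggest. For two visible families of equal rank $r$, it is smaller by a factor $r^3$.

\subsection{Limits of the result and open questions}

\emph{Unknown strengths.} We compare two models with the same strengths. Some restriction is necessary, because $P_p$ is itself a mixture of classical models with other strengths.

\emph{Interlaced outliers.} Assumption (A2) excludes supercritical spikes from different families at vanishing distance. Their repulsion depends on the microscopic gaps, and we do not treat this case.

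\emph{The critical window.} Corollary~\ref{c:flat} locates the two jumps up to a factor $1+o(1)$ in $n$. We have not determined their width or their profile.

\emph{Linear ranks and non-Gaussian data.} Our score expansions use $K=o(p)$, and the reduction to one spike uses Gaussian samples. Other methods seem necessary without these assumptions.

\appendix
\section{Proof of Proposition~\ref{p:sub}}\label{a:sub}

We begin with a formula used in both appendices. Fix $\ell$, and write $\theta=\vt_\ell$, $\lambda=1+\theta$ and $z=z_\ell$. Let $X$ be the $q\times n$ matrix with rows $\sqrt\lambda z^*,z_{K+1}^*,\dots,z_p^*$, so that $X^*X=G_\ell$. For a normalization $\nu>0$, let $y_1\ge\dots\ge y_q$ be the eigenvalues of $XX^*/\nu$, and put $b=\nu\theta/\lambda$.

The density of $X$ with respect to a standard Gaussian matrix is proportional to $\exp(\theta(XX^*)_{11}/(\kappa\lambda))$. Given $X^*X$, a standard Gaussian matrix is uniformly rotated on the left. Therefore
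\begin{equation}\label{e:bing}
 S_\ell=\frac\nu{\kappa\lambda^2}\Bigl\langle\sum_jy_j|v_j|^2\Bigr\rangle-\frac n{\kappa\lambda},
\end{equation}
where $\langle\cdot\rangle$ is the average over unit vectors $v\in\mathbb F^q$ with weight $\exp(b\kappa^{-1}\sum y_j|v_j|^2)$.

\step{Step 1: the saddle point.}
Take $\nu=q$ and $\theta\in\cI$. Put
\[
 \zeta=\zeta(\theta)=(1+\theta)(\gamma+1/\theta),\qquad N_k(x)=\sum_{j\le q}(x-y_j)^{-k}.
\]
Since $\zeta-(1+\sqrt\gamma)^2=(1-\theta\sqrt\gamma)^2/\theta$, there is a fixed $\eps_1>0$ such that this difference exceeds $4\eps_1$ for large $p$. By (F2), $N_1(\zeta)/q=\theta/\lambda+o_\Pb(1)$, and the following event $\Omega$ is overwhelming: $y_1<(1+\sqrt\gamma)^2+\eps_1$, and the root $\hat\zeta>y_1$ of $N_1(\hat\zeta)=b$ is within $\eps_1$ of $\zeta$. We work on $\Omega$, where $\hat N_k=N_k(\hat\zeta)\asymp q$.

Let $\pi$ be the density of $\sum_j|\xi_j|^2/(\hat\zeta-y_j)$, for auxiliary independent standard Gaussians $\xi_j$. Polar coordinates give
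\[
 \pi(x)\propto x^{q/\kappa-1}e^{-x\hat\zeta/\kappa}\int_{\|v\|=1}\exp\Bigl(\frac x\kappa\sum y_j|v_j|^2\Bigr)dv .
\]
Taking the logarithmic derivative at $x=b$ and using \eqref{e:bing}, we find
\[
 S_\ell=\frac q{\lambda^2}\Bigl(\frac{\hat\zeta-\zeta}\kappa+\frac1b+\frac{\pi'(b)}{\pi(b)}\Bigr).
\]

The mean of $\pi$ is $b$. Its centered characteristic function is
\[
 e^{-\mathrm itb}\prod_j\Bigl(1-\frac{\mathrm i\kappa t}{\hat\zeta-y_j}\Bigr)^{-1/\kappa}=\varrho(t)e^{\mathrm i\omega(t)},\qquad\varrho>0.
\]
Expanding the logarithm of each factor gives, for all real $t$,
\[
 \omega=-\tfrac13\kappa^2\hat N_3t^3+O(q|t|^5),\qquad|\omega|\le Cq|t|^3,\qquad
 \bigl|\varrho-e^{-\kappa\hat N_2t^2/2}\bigr|\le Cqt^4\varrho .
\]
Also $\varrho\le(1+t^2/C)^{-q/(2\kappa)}$, so $\int|t|^k\varrho\,dt=O(q^{-(k+1)/2})$. Fourier inversion yields
\[
 \frac{\pi'(b)}{\pi(b)}=\frac{\int t\varrho\sin\omega\,dt}{\int\varrho\cos\omega\,dt}=-\frac{\hat N_3}{\hat N_2^2}+O(q^{-2}).
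\]
Hence, on $\Omega$,
\begin{equation}\label{e:saddle}
 S_\ell=\frac{q(\hat\zeta-\zeta)}{\kappa\lambda^2}+\frac1{\theta\lambda}-\frac{q\hat N_3}{\lambda^2\hat N_2^2}+O(q^{-1}).
\end{equation}

\step{Step 2: linearization.}
Let $\chi$ be a smooth cutoff, equal to one up to $(1+\sqrt\gamma)^2+\eps_1$ and to zero beyond $(1+\sqrt\gamma)^2+2\eps_1$. Put
\[
 R_\theta=\chi(G_0/q)(\zeta-G_0/q)^{-1},\qquad \bar N_k=\E\tr R_\theta^k+(q-n)\zeta^{-k}.
\]
Interlacing and (F1) give $N_k(\zeta)=\bar N_k+O_*(1)$ on $\Omega$. We also have
\begin{equation}\label{e:lin}
 N_1(\zeta)-b=(\hat\zeta-\zeta)\sum_j(\zeta-y_j)^{-1}(\hat\zeta-y_j)^{-1}.
\end{equation}

By \eqref{e:saddle} and \eqref{e:lin}, $S_\ell$ equals $\bar N_1-b$ times a variable lying between two positive constants, plus $O_*(1)$. Since $\E S_\ell=0$, this forces $\bar N_1-b=O(1)$. Consequently $\hat\zeta-\zeta=O_*(1/q)$, the sum in \eqref{e:lin} is $\bar N_2+O_*(1)$, and $\hat N_k=\bar N_k+O_*(1)$. Substituting in \eqref{e:saddle},
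\[
 S_\ell=\bar a(\theta)N_1(\zeta)+\text{const}+O_*(1/q),\qquad \bar a(\theta)=\frac q{\kappa\lambda^2\bar N_2}.
\]

With $F_k=z^*R_\theta^kz/q$, the Sherman--Morrison formula gives
\[
 N_1(\zeta)=\tr R_\theta+\frac{q-n}\zeta+\frac{\lambda F_2}{1-\lambda F_1}.
\]
The denominator is bounded below on $\Omega$, since its inverse is $1+\lambda z^*(\zeta-G_\ell/q)^{-1}z/q$. Furthermore, $F_k^\circ=q^{-1}(z^*R_\theta^kz-\tr R_\theta^k)+O_*(1/q)$, where the first term is $O_*(q^{-1/2})$. Expanding the fraction at $(\E F_1,\E F_2)$ and centering, we obtain
\begin{equation}\label{e:subone}
 S_\ell=\bar a(\vt_\ell)(\tr R_{\vt_\ell})^\circ+\xi'_\ell+O_*(1/q).
\end{equation}
Here the $\xi'_\ell=O_*(q^{-1/2})$ are independent and centered given $G_0$. In particular $\|S_\ell\|_{L^2}=O(1)$.

\step{Step 3: summing over the spikes.}
Put $a(\theta)=(\theta^{-2}-\gamma)/\kappa=-\zeta'(\theta)/\kappa$. Differentiating the limit of $N_1(\zeta(\theta))/q$ in $\theta$ shows that $\bar a-a\to0$. The convergence holds in $C^3(\cI)$, since all derivatives are bounded. If $c=\infty$, then $\bar N_2/q=\zeta^{-2}+O(\gamma)$ in $C^3(\cI)$, so $\bar a-a=O(\gamma)$. In both cases $\|\bar a-a\|_{C^3}=o(\sqrt\gamma)$.

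Define $g_\theta(y)=a(\theta)\chi(y)/(\zeta(\theta)-y)$. For a form $\cH$, let $g_\cH(y)$ be $\cH$ applied to $\theta\mapsto g_\theta(y)$, and let $\mathcal S(\cH)=(\tr g_\cH(G_0/q))^\circ$. For a smooth function $g$, (F1) gives
\begin{equation}\label{e:poin}
 \Var\tr g(G_0/q)\le\frac Cq\,\E\tr\bigl[g'(G_0/q)^2\,G_0/q\bigr]\le C\gamma\|g'\|_\infty^2 .
\end{equation}

Let $h$ be as in (ii), and sum \eqref{e:subone} with weights $h_\ell$. The last two terms contribute $O(\sqrt{K/q}+K/q)$ in $L^2$. By \eqref{e:poin}, replacing $\bar a$ by $a$ costs $o(\gamma\|\cH\|_{-3})=o(1)$. Hence
\begin{equation}\label{e:subsum}
 \sum h_\ell S_\ell=\mathcal S(\cH)+o_2(1).
\end{equation}

\step{Step 4: the case $c<\infty$.}
Take $Y^0=\mathcal S(\cB)$ and $Y_\cB=\tr g(G/q)$, with $g=g_\cB$. Part (ii) follows from \eqref{e:poin} and \eqref{e:subsum}.

The gradient of $\tr g(G/q)-\tr g(G_0/q)$ has norm at most
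\[
 \frac Cq\Bigl(\|g'(G/q)-g'(G_0/q)\|_F\|G_0\|^{1/2}+\Bigl(\sum_{\ell\le K}\|z_\ell\|^2\Bigr)^{1/2}\Bigr)=O_*(\sqrt{K/q}),
\]
because the Frobenius norm is at most $\|g''\|_\infty\|G-G_0\|_F/q=O_*(\sqrt K)$. Thus $Y_\cB^\circ=Y^0+o_2(1)$. The same argument applies to $g_{\theta'}$ and to $G_\ell$ in place of $g$ and $G$.

Let $\mathcal K(\theta,\theta')$ be the covariance of $\tr g_\theta(G_0/q)$ and $\tr g_{\theta'}(G_0/q)$. By \eqref{e:subone} and Lemma~\ref{l:one}, applied to the one-spike model,
\[
 \mathcal K(\theta,\theta')=\partial_\theta\E\tr g_{\theta'}(G_\ell/q)+o(1)
 =q^{-1}\E\,z^*g_{\theta'}'(G_\ell/q)z+o(1).
\]
Where $\chi=1$, we have $\kappa g'_{\theta'}(y)=\partial_{\theta'}(\zeta(\theta')-y)^{-1}$. By Sherman--Morrison and (F2),
\[
 q^{-1}z^*(\zeta(\theta')-G_\ell/q)^{-1}z=\frac{\gamma\theta'}{1-\gamma\theta\theta'}+o_\Pb(1).
\]
On $\Omega$ both sides have bounded derivatives of all orders in $\theta'$, so we may differentiate. This gives
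\[
 \kappa\mathcal K(\theta,\theta')=\frac\gamma{(1-\gamma\theta\theta')^2}+o(1)=\sum_{m\ge1}m\gamma^m(\theta\theta')^{m-1}+o(1).
\]
By \eqref{e:poin}, all derivatives of $\mathcal K$ are bounded, so the convergence holds with derivatives. Applying $\cB$ in both variables proves (i).

\step{Step 5: the case $c=\infty$.}
Expand $g_\theta$ at $y_0=(q-1)/q$:
\[
 \kappa g_\theta(y)=\kappa g_\theta(y_0)+(y-y_0)+\theta(y-y_0)^2+e_\theta(y).
\]
As a function of $\theta$, $e_\theta'(y)$ has $C^3$ norm at most $C(\gamma+(y-y_0)^2)$. Put $U_0=\|G_0-(q-1)I\|_F^2$. The linear term cancels because $\cH(1)=0$. By (F2) and the first inequality in \eqref{e:poin},
\[
 \Bigl\|\mathcal S(\cH)-\frac{\cH(x)}{\kappa q^2}U_0^\circ\Bigr\|_{L^2}=O(\gamma^{3/2}\|\cH\|_{-3})=o(1).
\]

Take $Y^0=\cB(x)U_0^\circ/(\kappa q^2)$ and $Y_\cB=\cB(x)U/(\kappa q^2)$. By (F3), $\Var U_0\sim2\kappa n^2q^2$ and $\Var(U-U_0)=O(Kqn^2)$. This proves (ii) and $Y_\cB^\circ=Y^0+o_2(1)$. It also gives $\kappa\Var Y^0=2\gamma^2\cB(x)^2+o(1)$. The terms $m\ge3$ of the series in (i) add up to $O(\gamma)$, which completes the proof. \qed

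\section{Proof of Proposition~\ref{p:sup}}\label{a:sup}

Here $p=O(n)$ and $K=o(n)$. Decrease $\eps$ so that the closed $\eps$-neighbourhood $\cI^+$ of $\cI$ lies above $\sqrt c$. Put $M=G/n$, $M_0=G_0/n$ and $R(w)=\chi(M_0)(w-M_0)^{-1}$. The smooth cutoff $\chi$ now equals one near $[0,e_c]$ and has its support strictly below $\phi(\cI^+)$. With $x_\ell=\phi(\vt_\ell)$, define
\[
 \Upsilon_\ell=\frac{\phi'(\vt_\ell)}\kappa\bigl(z_\ell^*R(x_\ell)z_\ell-\tr R(x_\ell)\bigr).
\]
Differentiating $m(\phi(\theta))=1/(1+\theta)$ gives
\begin{equation}\label{e:mprime}
 |m'(x_\ell)|^{-1}=\lambda_\ell^2\phi'(\vt_\ell).
\end{equation}
The bracket has variance $\kappa\E\tr R(x_\ell)^2\sim\kappa n|m'(x_\ell)|$, so $\Var\Upsilon_\ell$ is as stated.

\step{Step 1: the score and the largest eigenvalue.}
Use \eqref{e:bing} with $\nu=n$. Under the uniform law on the sphere, $v'=(v_2,\dots,v_q)$ has density proportional to $(1-\|v'\|^2)^{1/\kappa-1}$ on the unit ball. A change of variables gives
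\[
 y_1-\Bigl\langle\sum y_j|v_j|^2\Bigr\rangle=\frac{\E_\xi[X_0\,\omega]}{b\,\E_\xi\omega},\qquad
 \omega=(1-X_1/b)^{1/\kappa-1}\mathbf 1_{\{X_1<b\}},
\]
where $X_0=\sum_{j\ge2}|\xi_j|^2$ and $X_1=\sum_{j\ge2}|\xi_j|^2/(y_1-y_j)$.

By (F2) and interlacing, on an overwhelming event the gap $y_1-y_2$ is bounded below and $\E_\xi X_1/n$ is arbitrarily close to $c/(c+\theta)$. This is smaller than $b/n=\theta/(1+\theta)$, because $\theta^2>c$. So $\E_\xi X_1\le(1-2\eps_1)b$ for a fixed $\eps_1>0$. By Bernstein's inequality, the event $\{X_1>(1-\eps_1)b\}$ has $\xi$-probability $O(e^{-n/C})$.

The ratio $X_1/X_0$ is independent of $X_0$, and $\log X_0$ has density $O(\sqrt q)$. Hence $X_1/b$ has density $O(\sqrt q)$ on $[1/2,1]$, and $\E_\xi\omega^{7/4}=O(\sqrt q)$. Put $\omega_0=(1-\E_\xi X_1/b)^{1/\kappa-1}\ge1$. H\"older's inequality on the exceptional event and the mean value theorem elsewhere give $\|\omega-\omega_0\|_{L^{3/2}}=O(n^{-1/2})$. As $\|X_0^\circ\|_{L^3}=O(\sqrt n)$, the covariance of $X_0$ and $\omega$ is $O(1)$. The ratio above is therefore $(q-1)/b+O(1/n)$, and
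\begin{equation}\label{e:top}
 S_\ell=\frac{n\,y_1}{\kappa\lambda^2}+\text{const}+O_*(1).
\end{equation}

\step{Step 2: proof of (i).}
Let $F(x)=z^*R(x)z/n$ and $\bar m=\E F$. Then $\bar m\to m$ with derivatives on $\phi(\cI^+)$, so the solution $\bar x$ of $\bar m(\bar x)=1/\lambda$ there is $x_\ell+o(1)$. Both $F(\bar x)^\circ$ and $F'(\bar x)^\circ$ are $O_*(n^{-1/2})$.

On an overwhelming event, the eigenvalue equation reads $F(y_1)=1/\lambda$, and $|F'|\asymp1$ and $F''=O(1)$ between $\bar x$ and $y_1$. Taylor's formula gives first $y_1-\bar x=O_*(n^{-1/2})$, and then
\[
 y_1-\bar x=\frac{F(\bar x)^\circ}{|\bar m'(\bar x)|}+O_*(1/n).
\]
Since $(\tr R(\bar x))^\circ=O_*(1)$ and $\E S_\ell=0$, \eqref{e:top} becomes
\[
 S_\ell=\frac{z^*R(\bar x)z-\tr R(\bar x)}{\kappa\lambda^2|\bar m'(\bar x)|}+O_*(1).
\]
By \eqref{e:mprime}, the main term differs from $\Upsilon_\ell$ by $o_2(\sqrt n)$, and these differences are orthogonal for distinct $\ell$. The remainders contribute at most $C\|h\|_1\le C\sqrt K\|h\|_2=o(\sqrt n\|h\|_2)$.

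\step{Step 3: functions of the sample matrix.}
Write $M=M_0+Z\Lambda Z^*$ and $M_0=Z_0Z_0^*$, where $Z=(z_1,\dots,z_K)/\sqrt n$, $Z_0=(z_{K+1},\dots,z_p)/\sqrt n$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$. Fix a closed complex rectangle around $\phi(\cI^+)$, to the right of the support of $\chi$. Use Bernstein's inequality given $G_0$, a net of size $e^{O(K)}$ on the unit sphere of $\mathbb F^K$, a net in $w$, and (F2). They give an overwhelming event on which $\|M_0\|\le e_c+o(1)$, $\|Z\|\le2$, and
\[
 \|Z^*R(w)Z-m(w)I_K\|=o(1)\quad\text{uniformly on the rectangle}.
\]
We work on this event, and matrix errors are in operator norm. Woodbury's formula gives
\[
 (w-M)^{-1}=R+RZ(\Lambda^{-1}-Z^*RZ)^{-1}Z^*R .
\]
The inner inverse equals $\Lambda+\Lambda Z^*(w-M)^{-1}Z\Lambda$, so it is $O(|\Im w|^{-1})$. The same bound holds for $(\Lambda^{-1}-m(w))^{-1}$. Replacing $Z^*RZ$ by $m(w)$ therefore costs $o(1)|\Im w|^{-2}$.

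Insert this in the Helffer--Sj\"ostrand formula for $\psi=f'$, with an extension whose $\bar\partial$ derivative is $O(|\Im w|^2)$. The error integrates to $o(1)$, and holomorphic terms integrate to zero. In the rectangle, $(\lambda_\ell^{-1}-m(w))^{-1}$ can have a pole only if $\vt_\ell>\sqrt c$. The pole is then simple, at $x_\ell$, with residue \eqref{e:mprime}. Hence
\begin{equation}\label{e:psi}
 \psi(M)=\mathsf W\mathsf D\mathsf W^*+o(1),\qquad
 \mathsf D=\diag\bigl(u(\vt_\ell)\phi'(\vt_\ell)/\kappa\bigr).
\end{equation}
Here column $\ell$ of $\mathsf W$ is $R(x_\ell)z_\ell/\sqrt n$ if $\vt_\ell\in\cI_0$, and is zero otherwise. Cauchy's formula on the boundary of the rectangle gives
\[
 \mathsf W=\frac1{2\pi\mathrm i}\oint R(w)Z\diag\Bigl(\frac{\mathbf 1_{\{\vt_\ell\in\cI_0\}}}{w-x_\ell}\Bigr)dw,
\]
and consequently
\begin{equation}\label{e:ZW}
 \|\mathsf W\|=O(1),\qquad \Lambda Z^*\mathsf W=\diag(\mathbf 1_{\{\vt_\ell\in\cI_0\}})+o(1).
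\end{equation}

Let $\cI_1$ be the $\eps/2$-neighbourhood of $\cI_0$. Repeat the proof of \eqref{e:psi} for a cutoff that equals one on $\phi(\cI_1)$ and is supported in the image of the $\eps$-neighbourhood of $\cI_0$. This function of $M$ is within $o(1)$ of a matrix of rank at most $N$. So $M$ has at most $N$ eigenvalues in $\phi(\cI_1)$.

\step{Step 4: proof of (ii).}
Put $\tilde Y=\sum_\ell\mathsf D_{\ell\ell}\,z_\ell^*R(x_\ell)z_\ell$. On the event of Step 3, the gradients of $Y_u/n$ and $\tilde Y/n$ with respect to $(Z_0,Z)$ are
\[
 \bigl(2\psi(M)Z_0,\ 2\psi(M)Z\Lambda\bigr)\qquad\text{and}\qquad
 \bigl(2\mathsf W\mathsf D\mathsf W^*Z_0,\ 2\mathsf W\mathsf D\bigr).
\]
By \eqref{e:psi} and \eqref{e:ZW}, the two differences have operator norm $o(1)$. Their ranks are at most $2N$, so their Frobenius norms are $o(\sqrt N)$. By (F1), $\Var(Y_u-\tilde Y)=o(nN)$.

Finally, $\tilde Y-\sum u(\vt_\ell)\Upsilon_\ell=\sum\mathsf D_{\ell\ell}\tr R(x_\ell)$ has standard deviation $O(\min(N,K))=o(\sqrt{nN})$.

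\step{Step 5: proof of (iii).}
Direct differentiation gives $\partial_{\vt_\ell}\E Y_u=\E\,z_\ell^*\psi(M)z_\ell$. The first assertion follows from \eqref{e:psi} and \eqref{e:ZW}.

Suppose that $\operatorname{dist}(\vt_\ell,\cI_0)\ge\eps$, and put $z=z_\ell$ and $M'=M-\lambda_\ell zz^*/n$. Let $P$ be the spectral projection of $M'$ on $\phi(\cI_1)$. It is independent of $z$, and by Step 3 its rank is at most $N$ on an overwhelming event.

If $Mv=xv$ with $x\in\phi(\cI_0)$, then $(x-M')v=\lambda_\ell z(z^*v)/n$. Therefore
\[
 (z^*v)\Bigl(1-\frac{\lambda_\ell}n\,z^*(x-M')^{-1}(I-P)z\Bigr)=z^*Pv .
\]
The matrix $(x-M')^{-1}(I-P)$ is bounded and independent of $z$. By interlacing, its normalized trace is $m(x)+o(1)$. On an overwhelming event, the bracket is thus $1-\lambda_\ell m(x)+o(1)$, uniformly in $x$. It is bounded away from zero, because $m(x)=1/(1+t)$ for some $t\in\cI_0$.

Summing over an orthonormal family of such eigenvectors gives $|z^*\psi(M)z|\le C\|Pz\|^2$. The expectation of the right side is $O(N)$. \qed

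\end{document}
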